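# A SHORT PROOF OF THE CLASSIFICATION OF DUALITY STATES OVER CONES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ben-Israel, Charnes and Kortanek [2] classified the joint states of a linear program over a closed convex cone in $R^n$ and its dual. This note proves the classification from one lemma and one family of examples, in place of their solvability theorem, seven lemmas and ten examples. No duality or solvability theorem is assumed.

The statement printed in [2] needs a correction. It admits ten states, but an eleventh occurs, in which both problems are inconsistent yet asymptotically consistent. The eleven-state theorem is proved here, and with it every other entry of the printed table. The authors published an erratum [3]. As I recall, it adds this state, although I have not been able to consult its text. No novelty is claimed for the statement.

The lemma is a form of Duffin's theorem [4] that allows infinite values, and separation is the classical way to prove it; see also [1], [7]. The simplification has two sources. A single argument covers finite and infinite values together. Also, a single cone and matrix produce all the states, which are identified by counting, without computing any asymptotic value. Remark (iv) compares this with earlier treatments.

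**0. Notation and preliminaries.** Cones are nonempty, and $K^*=\{v:\langle v,x\rangle\ge0\text{ for all }x\in K\}$. The only tool is the following standard fact.

SEPARATION. *If $K\subset R^N$ is a closed convex cone and $w\notin K$, then $\langle v,w\rangle<0$ for some $v\in K^*$. In particular $K^{**}=K$.*

Indeed, let $u$ be a point of $K$ nearest to $w$, and put $v=u-w\neq0$. For $x\in K$ and $0<s<1$, the points $u+sx$ and $u-su$ lie in $K$, so they are no nearer to $w$. Letting $s\to0$ gives $\langle v,x\rangle\ge0$ and $\langle v,u\rangle\le0$. Hence $\langle v,w\rangle=\langle v,u\rangle-|v|^2<0$.

Fix a closed convex cone $C\subset R^n$ and data $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$. The two problems, with their values, are

$$\text{(I)}\qquad p=\sup\{\langle c,x\rangle: Ax=b,\ x\in C\},$$

$$\text{(II)}\qquad d=\inf\{\langle b,y\rangle: A^ty-z=c,\ z\in C^*\}.$$

An *asymptotic solution* of (I) is a sequence $x_k\in C$ with $Ax_k\to b$. One of (II) is a sequence $(y_k,z_k)\in R^m\times C^*$ with $A^ty_k-z_k\to c$. The *asymptotic values* are

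$$\bar p=\sup\,\limsup_k\langle c,x_k\rangle,\qquad \bar d=\inf\,\liminf_k\langle b,y_k\rangle,$$

taken over all asymptotic solutions. As usual, $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. Constant sequences show that $p\le\bar p$ and $\bar d\le d$.

DEFINITION ([2]). A problem is CONS (consistent) if it has a feasible point, and INC otherwise. It is AC (asymptotically consistent) if it has an asymptotic solution, and SINC (strongly inconsistent) otherwise. For (I) there are three further distinctions.

- If CONS, it is BD (bounded) when $p<\infty$, and UBD otherwise.
- If AC, it is PAC (properly AC) when $\bar p>-\infty$, and IAC otherwise.
- If PAC, it is ABD (asymptotically bounded) when $\bar p<\infty$, and AUBD otherwise.

For (II), replace $(p,\bar p)$ by $(-d,-\bar d)$.

Thus a problem is either SINC, which we call state $S_7$, or it is AC and in exactly one of the following six states.

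| State | Description | $(p,\bar p)$ for (I), $(-d,-\bar d)$ for (II) |
|---|---|---|
| $S_1$ | CONS, BD, ABD | (finite, finite) |
| $S_2$ | CONS, BD, AUBD | (finite, $+\infty$) |
| $S_3$ | CONS, UBD | $(+\infty,+\infty)$ |
| $S_4$ | INC, PAC, ABD | ($-\infty$, finite) |
| $S_5$ | INC, PAC, AUBD | $(-\infty,+\infty)$ |
| $S_6$ | INC, IAC | $(-\infty,-\infty)$ |

A problem that is AC and INC is called WINC (weakly inconsistent). So every problem has one of three *types*: CONS, WINC or SINC.

**1. The eleven duality states.** A *duality state* is the pair formed by the states of (I) and (II). Part 1 of the proof shows that at least eleven occur. Part 2 shows that only the eleven numbered below can occur. The numbers 1–10 are those of [2].

THEOREM. *As $m,n,C,A,b,c$ vary, the duality states that occur are exactly those with a nonzero entry in this table.*

| (II) \ (I) | $S_1$ | $S_2$ | $S_3$ | $S_4$ | $S_5$ | $S_6$ | $S_7$ |
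|---|---|---|---|---|---|---|---|
| $S_1$ | **1** | 0 | 0 | 0 | 0 | 0 | 0 |
| $S_2$ | 0 | 0 | 0 | **2** | 0 | 0 | 0 |
| $S_3$ | 0 | 0 | 0 | 0 | 0 | **3** | **4** |
| $S_4$ | 0 | **5** | 0 | 0 | 0 | 0 | 0 |
| $S_5$ | 0 | 0 | 0 | 0 | **11** | 0 | **6** |
| $S_6$ | 0 | 0 | **7** | 0 | 0 | 0 | 0 |
| $S_7$ | 0 | 0 | **8** | 0 | **9** | 0 | **10** |

PROOF. *Part 1. At least eleven states occur.* Let

$$C=\{(u,v)\in R^2\times R^2:\ u_1\ge0,\ v_1\ge0,\ u_2^2+v_2^2\le2u_1v_1\}.$$

After the orthogonal substitution $s=(u_1+v_1)/\sqrt2$, $t=(u_1-v_1)/\sqrt2$, this is the circular cone $s\ge(t^2+u_2^2+v_2^2)^{1/2}$. So $C^*=C$ by the Cauchy–Schwarz inequality. The projection of $C$ on either factor is

$$P=\{w\in R^2:w_1>0\}\cup\{0\}.$$

Take $A(u,v)=u$ and $c=(0,-a)$, with $a,b\in R^2$ arbitrary. The problems become

$$p=-\inf\{\langle a,v\rangle:(b,v)\in C\},\qquad d=\inf\{\langle b,y\rangle:(y,a)\in C\}.$$

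Here $Ax$ ranges over $P$, and $A^ty-z$ ranges over $R^2\times(-P)$. Hence (I) is CONS, WINC or SINC according as $b$ lies in $P$, in $\overline P\setminus P$, or outside $\overline P$. The same holds for (II) with $a$ in place of $b$. These three sets are nonempty, and $a,b$ are chosen independently. So all nine pairs of types occur.

The pair (WINC, CONS) contains at least two duality states. To see this, take $b=(0,1)$, so that (I) is WINC and (II) minimizes $y_2$.

- If $a=(0,0)$, the constraint is $y_1\ge0$, $y_2=0$, and (II) is BD.
- If $a=(1,0)$, the constraint is $y_2^2\le2y_1$, and (II) is UBD.

Since $C$ is symmetric in $u$ and $v$, exchanging $a$ and $b$ splits (CONS, WINC) in the same way. This gives at least $9+2=11$ duality states.

*Part 2. Only the numbered states can occur.* The data are now arbitrary. If $A^ty-c\in C^*$ and $\{x_k\}$ is an asymptotic solution of (I), then $\langle c,x_k\rangle\le\langle Ax_k,y\rangle\to\langle b,y\rangle$. Therefore

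$$p\le\bar p\le d.\tag{1}$$

LEMMA. (a) *If* (I) *is AC, then $\bar p=d$. If* (I) *is SINC, then $p=-\infty$ and $d$ is infinite.*

(b) *If* (II) *is AC, then $\bar d=p$. If* (II) *is SINC, then $d=+\infty$ and $p$ is infinite.*

PROOF. (a) Let $\{x_k\}$ be an asymptotic solution of (I). By (1), it suffices to show that $d<r$ for every real $r>\bar p$. By the definition of $\bar p$, the point $(b,r)$ lies outside the closure of the convex cone $\{(Ax,\langle c,x\rangle):x\in C\}$. Separation gives a vector $(y,-\lambda)$ with

$$\lambda\langle c,x\rangle\le\langle Ax,y\rangle\quad(x\in C),\qquad\langle b,y\rangle<\lambda r.\tag{2}$$

Since $Ax_k\to b$ and $r>\bar p$, for large $k$ we have both

$$\lambda\langle c,x_k\rangle<\lambda r\qquad\text{and}\qquad\langle c,x_k\rangle<r.$$

Thus $\lambda>0$. Dividing (2) by $\lambda$ gives $A^t(y/\lambda)-c\in C^*$ and $d\le\langle b,y/\lambda\rangle<r$.

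If (I) is SINC, then $p=-\infty$ and $b\notin\overline{A(C)}$. Separation gives $v$ with $A^tv\in C^*$ and $\langle b,v\rangle<0$. Adding positive multiples of $v$ to a feasible $y$ preserves feasibility. So $d=-\infty$ if (II) is CONS, and otherwise $d=+\infty$.

(b) With its objective negated, (II) has the form (I), with matrix $(A^t,-I)$, right side $c$, objective $(-b,0)$ and cone $R^m\times C^*$. Its value is $-d$ and its asymptotic value is $-\bar d$. Since $C^{**}=C$, its dual has value

$$\inf\{\langle c,w\rangle:Aw+b=0,\ -w\in C\}=-p.$$

Now apply (a). □

By the lemma, when (I) is AC its state is read from the pair $(p,d)$, and when (II) is AC its state is read from $(-d,-p)$. The lemma also restricts the values for which either problem can be in $S_7$. As $p\le d$, the following list is exhaustive.

| $p$ | $d$ | (I) | (II) | Numbers |
|---|---|---|---|---|
| finite | finite | $S_1$ | $S_1$ | 1 |
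| $-\infty$ | finite | $S_4$ | $S_2$ | 2 |
| finite | $+\infty$ | $S_2$ | $S_4$ | 5 |
| $-\infty$ | $-\infty$ | $S_6$ or $S_7$ | $S_3$ | 3, 4 |
| $+\infty$ | $+\infty$ | $S_3$ | $S_6$ or $S_7$ | 7, 8 |
| $-\infty$ | $+\infty$ | $S_5$ or $S_7$ | $S_5$ or $S_7$ | 6, 9, 10, 11 |

Only the eleven numbered states appear. By Part 1, all of them occur. □

**2. Remarks.** (i) Comparing types and boundedness with the theorem identifies the states in the family of Part 1. Four vectors suffice to produce them all.

| $a$ \ $b$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(-1,0)$ |
|---|---|---|---|---|
| $(0,0)$ | 1 | 1 | 2 | 4 |
| $(1,0)$ | 1 | 1 | 3 | 4 |
| $(0,1)$ | 5 | 7 | 11 | 6 |
| $(-1,0)$ | 8 | 8 | 9 | 10 |

State 11 contradicts the table and Remark (iv) of [2], so here is a direct check. Take $a=b=(0,1)\notin P$, so that both problems are INC. Put $u_k=(1/k,1)$ and $v_k=(k^3,-k)$. Then $x_k=(u_k,v_k)$ is an asymptotic solution of (I) with $\langle c,x_k\rangle=k$. Likewise $y_k=v_k$, $z_k=(v_k,u_k)$ is one of (II), with $\langle b,y_k\rangle=-k$.

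(ii) The family has the least possible dimensions, because state 11 requires $m\ge2$ and $n\ge4$. Note that a linear image of a closed convex cone in a space of dimension at most one is closed. If (I) is WINC, then $A(C)$ is not closed, so $\operatorname{rank}A\ge2$. If (II) is WINC, then $A^t(R^m)-C^*$ is not closed. This set is $Q^{-1}(-Q(C^*))$, where $Q$ is the orthogonal projection onto $\ker A$, so $\dim\ker A\ge2$.

The exclusions printed in [2] are therefore correct for $n\le3$. The examples there all use a cone in $R^3$, namely the section $v_2=0$ of the cone in Part 1.

(iii) Lemmas 1–7 of [2] follow from (1), its counterpart for (II), and the lemma above, once one knows that a finite asymptotic value is attained. To see this, let $K$ be the closure of $\{(Ax,\langle c,x\rangle):x\in C\}$. The set $\{r:(b,r)\in K\}$ is closed and contains every finite $\limsup_k\langle c,x_k\rangle$ along an asymptotic solution. Hence it contains $\bar p$ when $\bar p$ is finite. The case of $\bar d$ is symmetric.

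(iv) In [2], finite values are handled by applying the solvability theorem to a bordered system. The IAC case then needs a second auxiliary system and a diagonal choice of sequences. The textbook proof of Duffin's theorem in [5, Chapter 4] also goes through a Farkas lemma, and concerns finite values. Conjugate duality [10], [11] covers infinite values too, but rests on the biconjugate theorem and a separate discussion of improper functions.

Here the two inequalities following (2) do this work. The cone being separated is classical (see [1]). Fixing the sign of a multiplier by testing the separating inequality is familiar from the proof of the biconjugate theorem. Testing it on an arbitrary asymptotic solution removes any need to treat $\lambda=0$ or $\bar p=-\infty$ separately.

Related classifications appear in [6], [8] and [9]. Both [2] and [8] use circular cones for examples, supplied case by case. I do not know an earlier source for the single family and the count $9+2$ in Part 1.

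**References**

1. E. J. Anderson and P. Nash, *Linear programming in infinite-dimensional spaces*, Wiley, Chichester, 1987.

2. A. Ben-Israel, A. Charnes and K. O. Kortanek, *Duality and asymptotic solvability over cones*, Bull. Amer. Math. Soc. 75 (1969), 318–324.

3. A. Ben-Israel, A. Charnes and K. O. Kortanek, Erratum to [2], Bull. Amer. Math. Soc. 76 (1970), 426.

4. R. J. Duffin, "Infinite programs" in *Linear inequalities and related systems*, Ann. of Math. Studies No. 38, Princeton Univ. Press, Princeton, 1956, pp. 157–170.

5. B. Gärtner and J. Matoušek, *Approximation algorithms and semidefinite programming*, Springer, Heidelberg, 2012.

6. C. Kallina and A. C. Williams, *Linear programming in reflexive spaces*, SIAM Rev. 13 (1971), 350–376.

7. K. S. Kretschmer, *Programmes in paired spaces*, Canad. J. Math. 13 (1961), 221–238.

8. Y. Liu, E. K. Ryu and W. Yin, *A new use of Douglas–Rachford splitting and ADMM for identifying infeasible, unbounded, and pathological conic programs*, arXiv:1706.02374.

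9. Z.-Q. Luo, J. F. Sturm and S. Zhang, *Duality results for conic convex programming*, Report 9719/A, Econometric Institute, Erasmus University Rotterdam, 1997.

10. R. T. Rockafellar, *Conjugate duality and optimization*, SIAM, Philadelphia, 1974.

11. C. Zălinescu, *On the duality gap and Gale's example in conic linear programming*, arXiv:2205.12631.
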